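# A SHORT ANALYSIS OF DARVAY'S PREDICTOR-CORRECTOR ALGORITHM FOR LINEARLY CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay proposed a predictor-corrector algorithm for linearly constrained convex optimization (LCCO) with a twice continuously differentiable objective. He proved that, for suitable parameters and a strictly feasible start near the central path, it is well defined and reduces $x^Ts$ to $\epsilon$ in $O(\sqrt n\log((x^0)^Ts^0/\epsilon))$ iterations. We give a short, self-contained proof, based on one identity that describes a whole iteration. It covers a larger range of parameters and, for the default parameters, halves the constant in the stated bound. As in the original theorem, the quantity controlled is $x^Ts$. It bounds the error in the objective for linear and convex quadratic problems, and an example shows that it need not do so in general.

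*2020 Mathematics Subject Classification.* 90C25, 90C51.

*Key words and phrases.* Interior point method, predictor-corrector algorithm, square root direction, iteration bound.

## 1. Introduction

Predictor-corrector algorithms follow the central path by alternating two steps: one reduces the complementarity gap, and the other restores centrality. The classical example for linear optimization (LO) is due to Mizuno, Todd and Ye [7]. Darvay [1] obtained a different search direction by taking square roots in the centering equation before linearizing it, and Zhang, Bai and Wang [10] carried this direction over to LCCO. Predictor-corrector versions were given by Darvay for LO [2] and LCCO [3], and by Kheirfam [5] for symmetric cones. A variant with another transformation was studied in [4].

Our subject is the main result of [3], namely Theorem 3.10 and its version for the default parameters, Theorem 3.11. The original proof uses twelve lemmas and five auxiliary functions. It estimates the proximity measure separately after each step, proves positivity by two continuity arguments, and bounds the second-order term by an extension of the $uv$-lemma of [8]. The estimates are then combined by locating the roots of a quadratic. We know of no shorter published proof of this theorem. Separate proximity estimates, continuity arguments and the $uv$-lemma also underlie the recent analysis of a related algorithm by Wu, Che, Braatz and Drgona [9].

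Our proof needs none of these devices. We keep the iterates in factored form, so that their signs can be read off, and we estimate proximity only at the end of the iteration. The errors of the two steps combine into a nonnegative vector whose components sum to at most $n$. After this observation, one application of the triangle inequality suffices.

Several ingredients are known. Writing the scaled directions through their sum and difference is standard [8]. The norm inequality in Lemma 2.1, the identity (8), and the division used in the last line of Lemma 3.1 occur in [1, 3, 10]. A factorization similar to (7), for a different modified Newton step, is used by Ma, Végh and Vladu [6, Section 3.1]. Componentwise bounds on the second-order term appear in [7], and the factor $(1-\theta)^2$ in the gap estimate is familiar from monotone problems; see [9, Lemma 4]. Our contribution is the joint treatment of the two steps in (11) and (12).

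Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. Products, quotients, square roots and inequalities of vectors are componentwise.

Section 2 describes the problem and the Newton system. Section 3 states the algorithm and proves the iteration bound, and Section 4 concludes.

## 2. Primal-Dual Search Directions

We study the problem

$$(P)\qquad \min\{f(x): Ax=b,\ x\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, $b\in\mathbb R^m$, and $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable. A triple $(x,y,s)$ is *strictly feasible* if

$$Ax=b,\qquad A^Ty+s=\nabla f(x),\qquad x>0,\qquad s>0. \tag{1}$$

The central path consists of the strictly feasible triples with $xs=\mu e$ for some $\mu>0$. For arbitrary $x,s>0$ and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \sigma(xs,\mu)=\|e-v\|.$$

Both directions of [3] solve a system of the form

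$$\begin{aligned} A\Delta x&=0,\\ A^T\Delta y+\Delta s-\nabla^2f(x)\Delta x&=0,\\ s\Delta x+x\Delta s&=2\mu vp. \end{aligned}\tag{2}$$

The *corrector* has $p=e-v$, so that the last right-hand side is $2(\sqrt{\mu xs}-xs)$. The *predictor* has $p=-v$, so that it is $-2xs$. These are the systems (11) and (25) of [3]. The following lemma contains all that we need to know about them.

**Lemma 2.1** *Let $x,s>0$, $\mu>0$ and $p\in\mathbb R^n$. Then (2) has a unique solution, and there is a vector $q$ such that*

$$\Delta x=\frac xv\,(p+q),\qquad \Delta s=\frac sv\,(p-q),\qquad \|q\|\le\|p\|. \tag{3}$$

*Proof:* Take any solution. Dividing the third equation by $\mu v=xs/v$ gives $v\Delta x/x+v\Delta s/s=2p$. Hence the two summands equal $p+q$ and $p-q$ for some $q$. By the first two equations and convexity,

$$\mu\left(\|p\|^2-\|q\|^2\right)=\Delta x^T\Delta s=\Delta x^T\nabla^2f(x)\Delta x\ge0,$$

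so (3) holds. For $p=0$ it forces $\Delta x=\Delta s=0$, and then $\Delta y=0$ because $A$ has rank $m$. The square system (2) is therefore nonsingular. ■

## 3. Analysis of the Predictor-Corrector Algorithm

In this notation, the algorithm of [3] reads as follows.

**Algorithm 3.1** *The input consists of parameters $\epsilon>0$, $0<\tau<1$, $0<\theta<\frac12$, and a strictly feasible triple $(x^0,y^0,s^0)$ with $\sigma(x^0s^0,\mu_0)\le\tau$, where $\mu_0=(x^0)^Ts^0/n$.*

> $(x,s,\mu):=(x^0,s^0,\mu_0)$;
>
> **while** $x^Ts>\epsilon$ **do**
>
> 1. find the corrector $(\Delta x,\Delta y,\Delta s)$ at $(x,s,\mu)$;
> 2. $\bar x:=x+\Delta x$; $\ \bar s:=s+\Delta s$;
> 3. find the predictor $(\Delta^ax,\Delta^ay,\Delta^as)$ at $(\bar x,\bar s,\mu)$;
> 4. $x^+:=\bar x+\theta\Delta^ax$; $\ s^+:=\bar s+\theta\Delta^as$; $\ \mu^+:=(1-2\theta)\mu$;
> 5. $(x,s,\mu):=(x^+,s^+,\mu^+)$;
>
> **end.**

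We call the algorithm *well defined* if its linear systems have unique solutions, both vectors are positive after every step, and $\sigma(xs,\mu)\le\tau$ after every iteration. Positivity and this proximity bound are the properties verified in the proof of [3, Theorem 3.10]. We assume $\epsilon<(x^0)^Ts^0$, since otherwise no iteration is performed.

Our only further requirement on the parameters is

$$\frac{n\theta^2}{1-2\theta}\le2\tau(1-\tau). \tag{4}$$

The next lemma handles a complete iteration.

**Lemma 3.1** *Let $0<\tau<1$ and $0<\theta<\frac12$ satisfy (4). Suppose that an iteration starts from $x,s>0$ and $\mu>0$ with $\sigma(xs,\mu)\le\tau$. Then $\bar x,\bar s,x^+,s^+$ are positive, and*

$$\sigma(x^+s^+,\mu^+)\le\tau, \tag{5}$$

$$x^+s^+\le(1-\theta)^2\mu e. \tag{6}$$

*Proof:* Lemma 2.1 with $p=e-v$ gives

$$\bar x=\frac xv\,(e+q),\qquad \bar s=\frac sv\,(e-q),\qquad \|q\|\le\tau<1. \tag{7}$$

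Thus $\bar x,\bar s>0$, and $w=\sqrt{\bar x\bar s/\mu}$ satisfies

$$w^2=e-q^2. \tag{8}$$

The same lemma at $(\bar x,\bar s,\mu)$, with $p=-w$, gives a vector $r$ such that

$$x^+=\frac{\bar x}{w}\big((1-\theta)w+\theta r\big),\qquad s^+=\frac{\bar s}{w}\big((1-\theta)w-\theta r\big),\qquad \|r\|\le\|w\|. \tag{9}$$

Multiplying, we obtain

$$x^+s^+=\mu\big((1-\theta)^2w^2-\theta^2r^2\big), \tag{10}$$

and (6) follows because $w^2\le e$.

Put $u=x^+s^+/\mu^+$ and $c=\theta^2/(1-2\theta)$. Then (10) reads $u=w^2+c(w^2-r^2)$, which by (8) becomes

$$e-u=q^2+c\,(z-e),\qquad\text{where } z=q^2+r^2. \tag{11}$$

Here $z\ge0$ and $e^Tz\le\|q\|^2+\|w\|^2=n$. In particular $z_i\le n$ for all $i$, so

$$\|z-e\|^2=n+\sum_{i=1}^n z_i(z_i-2)\le n+(n-1)\,e^Tz\le n^2.$$

Since $\|q^2\|\le\|q\|^2\le\tau^2$, the identity (11) and the condition (4) yield

$$\|e-u\|\le\tau^2+cn\le\tau(2-\tau). \tag{12}$$

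Consequently $u\ge(1-\tau)^2e>0$. In each component, the two factors $(1-\theta)w\pm\theta r$ in (9) therefore have a positive product. Their sum is also positive, so $x^+,s^+>0$. Finally,

$$\sigma(x^+s^+,\mu^+)=\left\|\frac{e-u}{e+\sqrt u}\right\|\le\frac{\tau(2-\tau)}{1+(1-\tau)}=\tau. \qquad ■$$

The iteration bound is now immediate. Let $(x^k,s^k,\mu_k)$ denote the result of $k$ iterations performed without regard to the stopping test.

**Theorem 3.2** *Let $0<\tau<1$ and $0<\theta<\frac12$ satisfy (4). Then Algorithm 3.1 is well defined, and $(x^k)^Ts^k<\epsilon$ for every*

$$k\ge N:=\left\lceil\frac1{2\theta}\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil.$$

*In particular, the algorithm stops after at most $N$ iterations, with $Ax=b$, $x,s>0$ and $x^Ts\le\epsilon$.*

*Proof:* By induction, Lemmas 2.1 and 3.1 apply at every iteration, so the algorithm is well defined. The first equation of (2) preserves $Ax=b$. We have $n\mu_{k-1}=(1-2\theta)^{k-1}(x^0)^Ts^0$ and $1-2\theta\le(1-\theta)^2<\exp(-2\theta)$. Hence, for $k\ge1$, (6) gives

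$$(x^k)^Ts^k\le(1-\theta)^2n\mu_{k-1}<\exp(-2\theta k)\,(x^0)^Ts^0.$$

The right-hand side is at most $\epsilon$ when $k\ge N$. ■

It remains to check that the hypotheses of [3] imply (4). Part (a) below is [3, Theorem 3.10], with its condition (55) written out and its bound $N+1$ replaced by $N$. Part (b) is [3, Theorem 3.11], which was stated for $n\ge2$ and with $3$ in place of $\frac32$.

**Theorem 3.3** *The conclusions of Theorem 3.2 hold in each of the following cases.*

*(a) $0<\tau\le\frac34$, $0<\theta<\frac12$ and, with $\omega=1-\sqrt{1-\tau^2}$,*

$$\frac{n\theta^2}{1-2\theta}\le\frac{\omega^2-2\omega+\sqrt2\,\tau-\tau^2/2}{(1+\omega)^2}.$$

*(b) $\tau=\frac5{13}$, $\theta=\frac1{3\sqrt n}$ and $n\ge1$. In this case*

$$N=\left\lceil\frac32\sqrt n\,\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil.$$

*Proof:* (a) Since $\omega^2-2\omega=-\tau^2$, the numerator on the right equals $\sqrt2\,\tau-\frac32\tau^2\le\sqrt2\,\tau(1-\tau)$. The denominator is at least $1$, so (4) holds.

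(b) Since $\theta\le\frac13$, we have $n\theta^2/(1-2\theta)\le\frac13<\frac{80}{169}=2\tau(1-\tau)$. ■

This completes the proof. We add two remarks on how the statement in [3] should be read.

**Remark 3.4** Theorem 3.10 of [3] states the strict inequality $x^Ts<\epsilon$. There, as in Theorem 3.2, it is proved for iterates whose index has reached the bound. The loop may exit earlier with $x^Ts=\epsilon$, for instance if $\epsilon=(x^1)^Ts^1$. If the loop test is changed to $x^Ts\ge\epsilon$, Theorem 3.2 gives the same bound $N$, and the output satisfies the strict inequality.

**Remark 3.5** Suppose that $f$ is linear or convex quadratic, and update $y$ along with $x$ and $s$. Then $\nabla f$ is affine, so both equations of (1) are preserved. For any feasible point $x'$ of $(P)$, the output satisfies

$$f(x)-f(x')\le\nabla f(x)^T(x-x')=s^T(x-x')\le x^Ts\le\epsilon.$$

The text preceding [3, Theorem 3.11] calls the output an $\epsilon$-solution for general $f$. This claim goes beyond the bound on $x^Ts$ and can fail, because the second equation of (1) need not be preserved.

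For an example, take $n=2$, $A=(1,\,-1)$, $b=0$ and $f(x)=g(x_1)+g(x_2)$. Here $g$ is a convex $C^2$ function with $g'(t)=-1$ for $t\le1-2\theta$ and $g'(t)=1$ for $t\ge1$. The triple $(e,0,e)$ lies on the central path, and we start there. If $x^k=(1-2\theta)^ke$ and $s^k=e$, then $v=e$ and $\nabla^2f(x^k)=0$. So the corrector vanishes and the predictor is $(-2x^k,0,0)$. By induction, these formulas for $x^k$ and $s^k$ hold for all $k$. Thus $x^k\to0$, which is not optimal, since $f(0)=f(x^1)+2(1-2\theta)$.

## 4. Conclusion

The main theorem of [3] follows from two short lemmas, one on the Newton system and one on a complete iteration. The resulting condition (4) is weaker than the original one. For example, it admits $\tau=\frac12$ with $\theta=1/(1+\sqrt{2n+1})$. The bound on $x^Ts$ holds for every convex $C^2$ objective, and it certifies $\epsilon$-optimality when the objective is linear or convex quadratic.
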